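# A Short Regret Analysis of Logistic Dynamic Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of both regret theorems of Tennenholtz, Merlis, Shani, Mladenov and Boutilier (2023) for logistic dynamic contextual Markov decision processes. A single likelihood-ratio inequality shows that their confidence sets are both valid and small. Subtracting consecutive logits then reduces the regret analysis to counting visits. The algorithms and their tuning are unchanged. With $M+1$ contexts, the two bounds improve by factors of at least $\sqrt M$ and $M$, up to logarithms.

## 1 Introduction

An agent that interacts with a person may face an environment whose behavior depends on the whole interaction so far. Tennenholtz et al. (2023), cited below as [T], model this with *logistic dynamic contextual MDPs* (DCMDPs). At each step, a context is drawn from a softmax of unknown features accumulated along the history. Their Theorems 4.1 and 5.7 bound the regret of an optimistic algorithm, LDC-UCB, and of its tractable variant by

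$$\tilde O\Big(\sqrt{H^6M^{4.5}S^2A^2L^2\kappa K}\Big)\qquad\text{and}\qquad \tilde O\Big(\sqrt{H^8M^{6.5}S^2A^2L^4\kappa K}\Big).$$

Their first proof imports a self-normalized confidence theorem and self-concordance estimates from multinomial bandits. It continues with Kronecker-product matrix comparisons and the elliptical potential lemma. Their second proof requires a convex relaxation, the explicit inverse of a Gram matrix and a matrix harmonic–arithmetic mean inequality.

In this paper, one Gaussian integral and a few scalar inequalities replace these steps. The only concentration results we quote are those of Ville and Azuma–Hoeffding.

We make three contributions. (1) We derive the validity and the size of the confidence sets of [T] from one likelihood-ratio bound. (2) We show that a capped distance between logits transfers this bound to individual features, so that one counting argument covers both algorithms. (3) We obtain both theorems with smaller exponents, assuming a norm bound on the true parameter only.

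## 2 Logistic DCMDPs

There are $S$ states, $A$ actions, contexts $\mathcal X=\{1,\dots,M+1\}$ with $M\ge1$, and $K$ episodes of length $H$. A *cell* is a tuple $c=(h,s,a,x)$ with *level* $0\le h\le H$. There are $N=(H+1)SA(M+1)$ cells.

Every episode starts with a fixed dummy cell $c_0$ of level $0$ and an initial state $s_1$. At step $h$, the agent sees the history $\tau_h=(c_0,\dots,c_{h-1},s_h)$ and picks an action $a_h$. A context $x_h$ is drawn and revealed, which determines $c_h=(h,s_h,a_h,x_h)$. The reward lies in $[0,1]$, has a law depending only on $c_h$, and has mean $r(c_h)$. The next state has law $P(\cdot\mid c_h)$.

A parameter $f$ assigns a feature $f(c)\in\mathbb R^M$ to each cell of level below $H$. Thus $f\in\mathbb R^D$, where $D=M(M+1)SAH$. **We regard each vector in $\mathbb R^M$ as a function on $\mathcal X$ that vanishes at $M+1$.** For a history $\tau=\tau_h$ with $h\le H$, define

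$$u_\tau(f)=\eta\sum_{t=0}^{h-1}\alpha^{h-1-t}f(c_t),\qquad p^f_\tau(x)=\frac{e^{u_\tau(f)_x}}{\sum_{y\in\mathcal X}e^{u_\tau(f)_y}}.$$

Here $\alpha\in[0,1]$ and $\eta=H_\alpha^{-1/2}$, with $H_\alpha=\sum_{j=0}^{2H-1}\alpha^j\in[1,2H]$. Cauchy–Schwarz gives $\|u_\tau(f)\|\le\|f\|$ in the Euclidean norm.

Given the past, $x_h$ has law $p^*_{\tau_h}=p^{f^*}_{\tau_h}$. The unknown $f^*$ lies in a known compact box $\mathcal F$ and satisfies $\|f^*\|\le L$. The analysis in [T] assumes $L=\Omega(1)$. Since $L$ is only an upper bound, we take $L\ge1$.

Let $V^\pi$ and $V^*$ be the value of a policy $\pi$ and the optimal value. If $\pi_k$ is played in episode $k$, the regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*(\tau^k_1)-V^{\pi_k}(\tau_1^k)\big).$$

The constant $1/\kappa$ is the least eigenvalue, over all histories, of $\mathrm{diag}(p)-pp^\top$ with $p=(p^*_\tau(x))_{x\le M}$. Hence $\|w\|^2\le\kappa\operatorname{Var}_{p^*_\tau}(w)$ for all $w\in\mathbb R^M$. We work with $\nu=1/\min_{\tau,x}p^*_\tau(x)$, which satisfies

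$$2\le\nu\le\kappa,\qquad \log\nu\le 2L+\log(M+1).\tag{1}$$

To see that $\nu\le\kappa$, take $w$ to be a coordinate vector or the all-ones vector. The last bound holds because the true logits lie in $[-L,L]$.

## 3 Optimistic Methods for Logistic DCMDPs

We first recall LDC-UCB. The main text and appendix of [T] differ in some details: the temperature, the normalization and range of the likelihood, the size of the matrix defining $\kappa$, the center of the confidence set, and value truncation. We follow the appendix, which specifies the algorithms analyzed there.

**Planning.** Fix $\delta\in(0,1)$ and put $\iota=\log(8SAMHK/\delta)$. Let $n_k(c)$ count the visits to $c$ before episode $k$, and let $\bar n_k=\max\{n_k,1\}$. Let $\hat r_k$ and $\hat P_k$ be the empirical rewards and transitions. At unvisited cells, these are an arbitrary number in $[0,1]$ and an arbitrary distribution. The bonus is

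$$b_k(c)=\min\Big\{1,\sqrt{\iota/\bar n_k(c)}\Big\}+2H\min\Big\{1,\sqrt{S\iota/\bar n_k(c)}\Big\}.$$

For a nonempty compact set $B\subset\mathbb R^D$, put $V_k^B(\tau_{H+1})=0$. For $\tau=\tau_h$, define recursively

$$\begin{aligned}
Q(\tau,a,x)&=\hat r_k(c)+b_k(c)+\sum_{s'}\hat P_k(s'\mid c)\,V_k^B(\tau'),\\
V_k^B(\tau)&=\min\Big\{H,\ \max_{a,\ f\in B}\ \sum_xp_\tau^f(x)\,Q(\tau,a,x)\Big\},
\end{aligned}\tag{2}$$

where $c=(h,s_h,a,x)$ and $\tau'=(c_0,\dots,c_{h-1},c,s')$. The policy $\mathrm{Plan}_k(B)$ plays a maximizing action in (2).

**Estimation.** Let $\mathcal D_k$ list the $(k-1)H$ history–context pairs $(\tau,x)$ observed before episode $k$. For $\lambda>0$, put

$$\mathcal L_k(f)=\sum_{\mathcal D_k}\log p^f_\tau(x)-\frac\lambda2\|f\|^2,\qquad \mathbf H_k(f)=-\nabla^2\mathcal L_k(f).$$

Writing $\|v\|_\Sigma^2=v^\top\Sigma v$, the confidence set is

$$\mathcal C_k=\big\{f\in\mathcal F:\ \|\nabla\mathcal L_k(f)\|_{\mathbf H_k(f)^{-1}}\le\beta_k\big\},\qquad \beta_k=\frac{\Gamma_k}{\varepsilon}+\varepsilon+\sqrt\lambda L,$$

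where

$$\varepsilon=\sqrt{\frac{\lambda}{4M}},\qquad \Gamma_k=\frac D2\log\Big(1+\frac{k}{(M+1)SA\lambda}\Big)+D\log\frac2\delta .$$

These are exactly the set and radius of [T, Appendix G]. The vector written there as $g_k(f)-g_k(\hat f_k)$ equals $-\nabla\mathcal L_k(f)$, because $\hat f_k$ is the unconstrained maximizer of $\mathcal L_k$.

> **Algorithm 1 (LDC-UCB).** In episode $k$, choose $f_k\in\mathcal C_k$ to maximize $V_k^{\{f\}}(\tau_1^k)$, and play $\mathrm{Plan}_k(\{f_k\})$. If $\mathcal C_k$ is empty, use any $f_k$.

The following lemma is the only probabilistic fact we need about the features.

**Lemma 3.1 (Likelihood Ratio Bound).** *On an event $\mathcal E$ of probability at least $1-\delta/4$, all $k\ge1$ and $v\in\mathbb R^D$ satisfy*

$$\Lambda_k(v):=\sum_{\mathcal D_k}\log\frac{p_\tau^{f^*+v}(x)}{p^*_\tau(x)}\le\Gamma_k+\frac\lambda2\|v\|^2 .$$

We measure the error of a single feature by its capped oscillation:

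$$\rho(w)=\min\Big\{1,\ \max_{x\in\mathcal X}w_x-\min_{x\in\mathcal X}w_x\Big\},\qquad d_f(c)=\rho\big(\eta f(c)-\eta f^*(c)\big).$$

Sums involving $d_f$ run over cells of level below $H$.

**Lemma 3.2 (Local Confidence Bound).** *On $\mathcal E$, for every $k$, we have $f^*\in\mathcal C_k$, and every $f\in\mathcal C_k$ satisfies*

$$\sum_cn_k(c)\,d_f(c)^2\le32\,\nu\,(6+\log\nu)\,\beta_k^2 .$$

Both lemmas are proved in Appendix D. They say that feature errors decay like $n_k(c)^{-1/2}$, as reward and transition errors do. A tabular counting argument then gives the main theorem.

**Theorem 3.3.** *Let $\lambda=\Theta(HM^{2.5}SA/L)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(K)\le\tilde O\Big(\sqrt{H^6M^{3.5}S^2A^2\,L\min\{L,\log\kappa\}\,\kappa K}\Big).$$

Throughout, $\tilde O$ hides polylogarithmic factors in $H,M,S,A,L,K,1/\delta$, and no dependence on $\kappa$. Theorem 3.3 therefore implies [T, Theorem 4.1]. It is proved in Appendix B.

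## 4 The Tractable Variant

### 4.1 Coordinatewise Intervals

The second algorithm of [T] computes $\tilde f_k=\arg\max_{f\in\mathcal F}\mathcal L_k(f)$ and forms the box

$$\mathcal B_k=\Big\{f:\ |f(c)_x-\tilde f_k(c)_x|\le\frac{2\sqrt\kappa\,\gamma_k}{\sqrt{n_k(c)+4\lambda}}\ \text{ for all }c,x\Big\},$$

where

$$\gamma_k=\big(2+2L\sqrt{MH}+\sqrt{2(1+L)}\big)\beta_k+\sqrt{2(1+L)HM/\lambda}\;\beta_k^2 .$$

The appendix of [T] has $2L$ in place of $2L\sqrt{MH}$. Our proof covers either choice.

**Lemma 4.1 (Validity of the Intervals).** *On $\mathcal E$, we have $f^*\in\mathcal B_k$ for every $k$.*

### 4.2 Threshold Planning and Regret

> **Algorithm 2 (Tractable LDC-UCB).** In episode $k$, play $\mathrm{Plan}_k(\mathcal B_k)$.

The set of logits $u_\tau(\mathcal B_k)$ is a box whose endpoints update recursively along the history. The planner of [T] carries this box as part of the state and evaluates (2) by trying $M$ thresholds. The next lemma, proved in Appendix C, confirms that this computes the same maximum.

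**Lemma 4.2 (Threshold Maximizer).** *Let $Q\in\mathbb R^{M+1}$ and let $U\subset\mathbb R^M$ be a compact box. The function $u\mapsto\sum_xe^{u_x}Q_x/\sum_xe^{u_x}$ has a maximizer on $U$ that takes the upper endpoint where $Q_x\ge t$ and the lower endpoint elsewhere. Here $t$ is the midpoint of two consecutive entries of $Q$ in sorted order.*

**Theorem 4.3.** *Let $\lambda=\Theta(HM^{2.5}SA/L)$. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathrm{Reg}(K)\le\tilde O\Big(\sqrt{H^8M^{4.5}S^2A^2L^4\kappa K}\Big).$$

This implies [T, Theorem 5.7]. It follows in Appendix B from the same regret lemma as Theorem 3.3.

## 5 Related Work

The model and both algorithms are due to [T], and we know of no other proof of their two theorems. Local bounds for accumulated features originate in Tennenholtz et al. (2022). The row operations that [T] use to invert a Gram matrix are the matrix form of our differencing identity. Applying the identity directly lets us use a capped distance in place of a quadratic form.

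The set $\mathcal C_k$ descends from Faury et al. (2020) and Amani and Thrampoulidis (2021). We borrow from Faury et al. the device of testing the score along short vectors. Later self-normalized Bernstein inequalities (Ziemann, 2025; Akhavan et al., 2025) concern the validity of such sets. Substituting one into [T] would leave the subsequent matrix arguments in place.

Lemma 3.1 is not a new idea. It combines the method of mixtures (Ville, 1939; Robbins, 1970) with a Gaussian-prior bound of the type proved by Kakade and Ng (2004). The closest recent treatments are Lee et al. (2024a, 2024b), Kirschner et al. (2025) and Clerico et al. (2025), who use likelihood ratios to design confidence sets. We use the bound to analyze the existing sets of [T].

Comparing the variance of a log-likelihood ratio with its mean is classical (Birgé and Massart, 1998). The scalar inequality we use for this appears, for nonnegative arguments, in Abeille et al. (2021). Optimism with visit counts follows Jaksch et al. (2010), and its combination with likelihood bounds resembles Liu et al. (2022). The proof of Lemma 4.2 is the fractional programming argument of Dinkelbach (1967).

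## 6 Discussion and Future Work

Two choices keep the proof short. First, we place the candidate model in the first argument of the Kullback–Leibler divergence. This divergence appears exactly in the score, and it controls the Hessian however large the candidate is. Second, the capped distance $\rho$ obeys the triangle inequality, so errors pass from observed logits to features and then to unobserved logits.

The argument also justifies the dependence on $L$ stated in [T, Theorem 4.1]. The prediction-error lemma in their Appendix G carries a factor $1+2L$, but their Appendix C applies it with $\sqrt{1+2L}$. Our proof does not use that lemma.

We do not claim that the exponents are optimal. Sharpening the dependence on $H$ and $\kappa$ is a natural next step.

## References

- Abeille, M., Faury, L., and Calauzènes, C. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.
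- Akhavan, A., Shidani, A., Ayoub, A., and Janz, D. Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982, 2025.
- Amani, S. and Thrampoulidis, C. UCB-based algorithms for multinomial logistic regression bandits. *NeurIPS*, 2021.
- Birgé, L. and Massart, P. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- Clerico, E., Flynn, H., Kotłowski, W., and Neu, G. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.
- Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 1967.
- Faury, L., Abeille, M., Calauzènes, C., and Fercoq, O. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
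- Kakade, S. M. and Ng, A. Y. Online bounds for Bayesian algorithms. *NIPS*, 2004.
- Kirschner, J., Krause, A., Meziu, M., and Mutný, M. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.
- Lee, J., Yun, S.-Y., and Jun, K.-S. Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. *AISTATS*, 2024a.
- Lee, J., Yun, S.-Y., and Jun, K.-S. A unified confidence sequence for generalized linear models, with applications to bandits. arXiv:2407.13977, 2024b.
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- Robbins, H. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.
- Tennenholtz, G., Merlis, N., Shani, L., Mannor, S., Shalit, U., Chechik, G., Hallak, A., and Dalal, G. Reinforcement learning with a terminator. *NeurIPS*, 2022.
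- **[T]** Tennenholtz, G., Merlis, N., Shani, L., Mladenov, M., and Boutilier, C. Reinforcement learning with history-dependent dynamic contexts. *ICML*, 2023. arXiv:2302.02061.
- Ville, J. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.
- Ziemann, I. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2025.

# Appendix

Appendix A fixes notation and states the two results we quote. Appendix B deduces both theorems from the lemmas of the main text. Appendices C and D prove those lemmas, without using Appendix B.

## A Additional Notation

Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes and the initial state of episode $k$. For the cells $c_h^k$ visited in episode $k$, put

$$W_k=\Big(\sum_{h=0}^H\frac1{\bar n_k(c_h^k)}\Big)^{1/2}\in[0,\sqrt N].$$

We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathrm{KL}(q\|p)=\mathbb E_q\log(q/p)$. Oscillation is a seminorm, so

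$$\rho(w+w')\le\rho(w)+\rho(w'),\qquad \rho(tw)\le\rho(w)\quad\text{for }|t|\le1.\tag{3}$$

We use two standard inequalities.

- **Ville (1939).** A nonnegative martingale starting at $1$ ever exceeds $t>0$ with probability at most $1/t$.
- **Azuma–Hoeffding (Hoeffding, 1963).** Let $Y_1,\dots,Y_n\in[0,a]$ be adapted to a filtration. The sum $\sum_i(Y_i-\mathbb E[Y_i\mid\text{past}])$ exceeds $t>0$ with probability at most $e^{-2t^2/(na^2)}$. The same holds for its negative.

## B Regret Analysis

### B.1 Failure Events

Let $\mathcal G$ be the event that $\mathcal E$ holds together with

$$|\hat r_k(c)-r(c)|+H\|\hat P_k(\cdot\mid c)-P(\cdot\mid c)\|_1\le b_k(c)\tag{4}$$

for all $k\le K$ and all cells of positive level, and

$$\sum_{k=1}^K\mathbb E_kW_k\le2\sqrt{NK\iota}.\tag{5}$$

**Lemma B.1 (Good Event).** $\Pr(\mathcal G)\ge1-\delta$.

*Proof.* Draw in advance an i.i.d. sequence of outcomes for each cell, and consider the first $n\ge1$ outcomes of one cell. The reward error exceeds $\sqrt{\iota/n}$ with probability at most $2e^{-2\iota}$. By a union bound over subsets of states, the $\ell_1$ transition error exceeds $2\sqrt{S\iota/n}$ with probability at most $2^Se^{-2S\iota}\le2e^{-2\iota}$.

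These errors never exceed $1$ and $2$, respectively, which covers the caps in $b_k$ and the unvisited cells. There are at most $2SAMHK$ pairs $(c,n)$. So (4) fails with probability at most $8SAMHKe^{-2\iota}\le\delta/4$.

Each cell contributes at most $1+\sum_{n=1}^{K-1}1/n\le2+\log K\le\iota$ to $\sum_kW_k^2$. Hence $\sum_kW_k\le\sqrt{NK\iota}$. By Azuma–Hoeffding, (5) fails with probability at most $e^{-2\iota}\le\delta/4$. Lemma 3.1 accounts for $\mathcal E$. ∎

### B.2 Optimism and Regret Decomposition

**Lemma B.2 (Regret from Local Errors).** *The following statements hold on $\mathcal G$.*

*(a) If $f^*\in B$ and $k\le K$, then $V_k^B\ge V^*$.*

*(b) Suppose that for every $k\le K$ the agent plays $\mathrm{Plan}_k(B_k)$, where $V_k^{B_k}(\tau_1^k)\ge V^*(\tau_1^k)$. Suppose also that*

$$\sum_{t<h}\bar n_k(c_t)\,d_f(c_t)^2\le R^2\tag{6}$$

*for all $f\in B_k$ and all histories $\tau_h$ with $h\le H$. Then*

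$$\mathrm{Reg}(K)\le\big(12H^{3/2}\sqrt{S\iota}+10H^2R\big)\sqrt{NK\iota}.$$

*Proof.* Since $0\le V_k^B\le H$, inequality (4) gives, in the notation of (2),

$$0\le Q(\tau,a,x)-r(c)-\sum_{s'}P(s'\mid c)V_k^B(\tau')\le2b_k(c).\tag{7}$$

Part (a) follows by backward induction: take $f=f^*$ in (2), and use the lower bound in (7) and $V^*\le H$.

For (b), fix the information available at the start of episode $k$. It determines whether (6) and (7) hold for that episode, so we may use them inside $\mathbb E_k$. Write $V=V_k^{B_k}$, and let $(a_h,f)$ attain the maximum in (2) at the history $\tau_h$ of this episode. Lemma D.1(a), then (3), then Cauchy–Schwarz with (6), give

$$\mathrm{TV}(p^f_{\tau_h},p^*_{\tau_h})\le\rho\big(u_{\tau_h}(f-f^*)\big)\le\sum_{t<h}d_f(c_t)\le RW_k .$$

We have $0\le Q\le 2+3H\le5H$. Replacing $p^f$ by $p^*$ in (2) and applying (7) therefore yields

$$V(\tau_h)\le\mathbb E_k\big[r(c_h)+V(\tau_{h+1})+2b_k(c_h)+5HRW_k\ \big|\ \tau_h\big].$$

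Also $b_k(c)\le3H\sqrt{S\iota/\bar n_k(c)}$, so $\sum_{h=1}^Hb_k(c_h)\le3H^{3/2}\sqrt{S\iota}\,W_k$. Taking expectations and telescoping over $h$ gives

$$V^*(\tau_1^k)-V^{\pi_k}(\tau_1^k)\le V(\tau_1^k)-V^{\pi_k}(\tau_1^k)\le\big(6H^{3/2}\sqrt{S\iota}+5H^2R\big)\,\mathbb E_kW_k .$$

Sum over $k$ and apply (5). ∎

### B.3 Proofs of Theorems 3.3 and 4.3

Work on $\mathcal G$. Since $N\le4HSAM$, the bound in Lemma B.2(b) is

$$\tilde O\Big(\sqrt{H^4MS^2AK}+\sqrt{H^5MSA\,R^2K}\Big).\tag{8}$$

Both $\beta_k$ and $\gamma_k$ increase with $k$. For the prescribed $\lambda$, using $1\le L\le\beta_K/\sqrt\lambda$, we have

$$\beta_K^2=\tilde O\Big(\frac{MD^2}\lambda+\lambda L^2\Big)=\tilde O(HM^{2.5}SAL),\qquad \gamma_K^2=O\Big(\frac{LHM\beta_K^4}{\lambda}\Big)=\tilde O(H^2M^{3.5}SAL^4).$$

*Proof of Theorem 3.3.* Take $B_k=\{f_k\}$. By Lemma 3.2 we have $f^*\in\mathcal C_k$. The choice of $f_k$ and Lemma B.2(a) then give

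$$V_k^{B_k}(\tau_1^k)\ge V_k^{\{f^*\}}(\tau_1^k)\ge V^*(\tau_1^k).$$

The cells of a history are distinct, $\bar n_k\le n_k+1$, and $d_f\le1$. So Lemma 3.2 gives (6) with

$$R^2=H+32\nu(6+\log\nu)\beta_K^2=\tilde O\big(HM^{2.5}SA\,L\min\{L,\log\kappa\}\,\kappa\big),$$

where the last step uses (1). Substitute this into (8). ∎

*Proof of Theorem 4.3.* Take $B_k=\mathcal B_k$. Lemmas 4.1 and B.2(a) give optimism. If $f\in\mathcal B_k$, then $f$ and $f^*$ lie in the same box. Each coordinate of $f(c)-f^*(c)$ is thus at most $4\sqrt\kappa\gamma_k/\sqrt{n_k(c)+4\lambda}$ in absolute value. As $\eta\le1$, it follows that $n_k(c)d_f(c)^2\le64\kappa\gamma_k^2$. Hence (6) holds with

$$R^2=H(1+64\kappa\gamma_K^2)=\tilde O(H^3M^{3.5}SAL^4\kappa).$$

Substitute this into (8). ∎

## C Threshold Planning

*Proof of Lemma 4.2.* If $Q$ is constant, every point is a maximizer. Otherwise, the maximum value $m$ lies strictly between $\min Q$ and $\max Q$.

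The function $\sum_xe^{u_x}(Q_x-m)$ is nonpositive on $U$ and vanishes exactly at the maximizers. It is maximized term by term by taking the upper endpoint where $Q_x\ge m$ and the lower endpoint elsewhere. The midpoint of the consecutive sorted entries $Q_{(i)}<m\le Q_{(i+1)}$ selects the same endpoints. ∎

## D Confidence Sets

Differentiating the softmax gives, for all $f,v\in\mathbb R^D$,

$$\begin{aligned}
\langle\nabla\mathcal L_k(f),v\rangle&=\sum_{\mathcal D_k}\big(u_\tau(v)_x-\mathbb E_{p^f_\tau}u_\tau(v)\big)-\lambda\langle f,v\rangle,\\
\|v\|^2_{\mathbf H_k(f)}&=\lambda\|v\|^2+\sum_{\mathcal D_k}\operatorname{Var}_{p^f_\tau}\big(u_\tau(v)\big).
\end{aligned}\tag{9}$$

We write

$$\Delta=f-f^*,\qquad J_k(f)=\sum_{\mathcal D_k}\mathrm{KL}(p^f_\tau\|p^*_\tau).$$

Since $\Gamma_k/\varepsilon+\varepsilon\ge2\sqrt{\Gamma_k}$, we have $\beta_k^2\ge4\Gamma_k+\lambda L^2$.

### D.1 Proof of Lemma 3.1

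For fixed $v$, each ratio $p_\tau^{f^*+v}(x)/p_\tau^*(x)$ has conditional mean $1$. So $e^{\Lambda_k(v)}$ is a nonnegative martingale in $k$ starting at $1$. The same is true of its Gaussian average

$$Z_k=\Big(\frac\lambda{2\pi}\Big)^{D/2}\int e^{G_k(v)}\,dv,\qquad G_k(v)=\Lambda_k(v)-\frac\lambda2\|v\|^2 .$$

Let $\mathcal E$ be the event that $Z_k\le(2/\delta)^D$ for all $k$. By Ville's inequality and $D\ge2$, it fails with probability at most $\delta/4$.

Define $\Sigma$ by $\|v\|_\Sigma^2=\lambda\|v\|^2+\sum_{\mathcal D_k}\|u_\tau(v)\|^2$. By (9), we have $\lambda I\preceq-\nabla^2G_k\preceq\Sigma$ everywhere. Thus $G_k$ has a maximizer $\hat v$, and $G_k(v)\ge G_k(\hat v)-\frac12\|v-\hat v\|_\Sigma^2$. Integrating gives

$$Z_k\ge e^{G_k(\hat v)}\det(\Sigma/\lambda)^{-1/2}.$$

Each of the $M$ coordinates of $u_\tau$ is a linear form of norm at most $1$, so $\operatorname{tr}\Sigma\le\lambda D+kHM$. The arithmetic–geometric mean inequality now gives

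$$\det(\Sigma/\lambda)\le\Big(1+\frac{kHM}{\lambda D}\Big)^D=\Big(1+\frac k{(M+1)SA\lambda}\Big)^D .$$

Hence $\max_vG_k(v)\le\Gamma_k$ on $\mathcal E$. ∎

### D.2 Useful Lemmas

**Lemma D.1 (Softmax Comparison).** *For any $f$ and $\tau$, put $p=p^*_\tau$, $q=p^f_\tau$ and $w=u_\tau(\Delta)$. Then*

*(a)* $\mathrm{TV}(p,q)\le\rho(w)$;

*(b)* $\rho(w)^2\le8\nu\,\mathrm{KL}(q\|p)$;

*(c)* $\operatorname{Var}_q(w)\le(2+\log\nu)\,\mathrm{KL}(q\|p)$.

*Proof.* The function $\ell=\log(q/p)$ differs from $w$ by a constant, so it has the same oscillation and variance. Moreover, $\min\ell\le0\le\max\ell\le\log\nu$. Since $\mathbb E_pe^\ell=\mathbb E_qe^{-\ell}=1$,

$$\mathrm{KL}(q\|p)=\mathbb E_p[\ell e^\ell-e^\ell+1]=\mathbb E_q[e^{-\ell}-1+\ell].$$

(a) We have $\mathrm{TV}(p,q)=\mathbb E_p(1-e^\ell)_+\le\min\{1,-\min\ell\}\le\rho(w)$.

(b) For real $y$ and $m=\min\{1,|y|\}$,

$$ye^y-e^y+1=\int_0^yte^t\,dt\ge\int_0^mte^{-t}\,dt\ge m^2\int_0^1se^{-s}\,ds\ge\frac{m^2}4 .$$

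As $p\ge1/\nu$, the numbers $m_x=\min\{1,|\ell_x|\}$ satisfy $\sum_xm_x^2\le4\nu\,\mathrm{KL}(q\|p)$. Choose distinct contexts $x,x'$ at which $\ell$ is largest and smallest. Then $\rho(w)^2\le(m_x+m_{x'})^2\le2(m_x^2+m_{x'}^2)$, which proves (b).

(c) For all real $y$,

$$y^2\le(2+y_+)(e^{-y}-1+y).$$

For $y\le0$, this follows from the exponential series. For $y\ge0$, the right side minus the left is $(2+y)e^{-y}-2+y$. This vanishes at $0$ and has derivative $1-(1+y)e^{-y}\ge0$. Apply the inequality at $y=\ell_x\le\log\nu$, and use $\operatorname{Var}_q(w)\le\mathbb E_q\ell^2$. ∎

**Lemma D.2 (Differencing).** *Every $f$ satisfies $\sum_cn_k(c)d_f(c)^2\le32\nu J_k(f)$.*

*Proof.* Along one past episode, put $w_0=0$ and $w_h=u_{\tau_h}(\Delta)$. Then

$$\eta\Delta(c_h)=w_{h+1}-\alpha w_h\qquad(0\le h<H).$$

By (3), $d_f(c_h)\le\rho(w_{h+1})+\rho(w_h)$. Therefore $\sum_{h=0}^{H-1}d_f(c_h)^2\le4\sum_{h=1}^H\rho(w_h)^2$. Apply Lemma D.1(b) and sum over past episodes. ∎

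**Lemma D.3 (Score Inequality).** *On $\mathcal E$, all $k$ and $f$ satisfy*

$$J_k(f)+\frac\lambda2\|f\|^2\le\frac{\beta_k^2}2-\langle\nabla\mathcal L_k(f),\Delta\rangle .$$

*Proof.* Take $v=\Delta$ in the first line of (9). We may replace $u_\tau(\Delta)$ by $\log(p_\tau^f/p_\tau^*)$, because the two differ by a constant. This gives

$$\langle\nabla\mathcal L_k(f),\Delta\rangle=\Lambda_k(\Delta)-J_k(f)-\lambda\langle f,\Delta\rangle .$$

Now apply Lemma 3.1, the identity $\|\Delta\|^2-2\langle f,\Delta\rangle=\|f^*\|^2-\|f\|^2$, and the bound $\Gamma_k+\lambda L^2/2\le\beta_k^2/2$. ∎

### D.3 Proof of Lemma 3.2

**Part 1: the set contains $f^*$.** Let $\|v\|_{\mathbf H_k(f^*)}=\varepsilon$. Then $\|v\|\le\varepsilon/\sqrt\lambda\le1/2$, so the centered function $y=u_\tau(v)-\mathbb E_{p^*_\tau}u_\tau(v)$ satisfies $|y|\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\log\frac{p_\tau^{f^*+v}(x)}{p^*_\tau(x)}=y_x-\log\mathbb E_{p^*_\tau}e^y\ge y_x-\operatorname{Var}_{p^*_\tau}\big(u_\tau(v)\big).$$

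Summing over $\mathcal D_k$ and using (9) and Lemma 3.1, we obtain

$$\langle\nabla\mathcal L_k(f^*),v\rangle\le\Gamma_k+\|v\|^2_{\mathbf H_k(f^*)}+\lambda L\|v\|\le\Gamma_k+\varepsilon^2+\sqrt\lambda L\varepsilon=\beta_k\varepsilon .$$

The supremum of the left side over such $v$ is $\varepsilon\|\nabla\mathcal L_k(f^*)\|_{\mathbf H_k(f^*)^{-1}}$. Hence $f^*\in\mathcal C_k$.

**Part 2: the set is small.** Let $f\in\mathcal C_k$, and put $X=J_k(f)+\frac\lambda2\|f\|^2+\frac12\beta_k^2$. We have $\lambda\|\Delta\|^2\le2\lambda\|f\|^2+2\beta_k^2$. Together with (9) and Lemma D.1(c), this gives

$$\|\Delta\|^2_{\mathbf H_k(f)}\le(4+\log\nu)X.$$

By Lemma D.3, Cauchy–Schwarz and the definition of $\mathcal C_k$,

$$X\le\beta_k^2+\beta_k\sqrt{(4+\log\nu)X}\le\beta_k^2+\frac{(4+\log\nu)\beta_k^2}2+\frac X2 .$$

So $J_k(f)\le X\le(6+\log\nu)\beta_k^2$, and Lemma D.2 finishes the proof. ∎

### D.4 Proof of Lemma 4.1

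Take $f=\tilde f_k$. It maximizes $\mathcal L_k$ over the convex set $\mathcal F$, which contains $f^*$, so $\langle\nabla\mathcal L_k(f),\Delta\rangle\ge0$. Lemma D.3 gives $J_k(f)\le\beta_k^2/2$ and $\|f\|\le\beta_k/\sqrt\lambda$. By Lemma D.2 and (1),

$$\sqrt{n_k(c)}\,d_f(c)\le4\sqrt\kappa\,\beta_k .$$

Fix a coordinate error $y=|\Delta(c)_x|$, and put $T=L+\sqrt{HM/\lambda}\,\beta_k$. The bound $y\le L+\beta_k/\sqrt\lambda$ implies both $y\le T$ and $\sqrt\lambda\,y\le2\beta_k$. Also, $\sqrt{M/\lambda}\,\beta_k\ge\frac12+L\ge\sqrt2$, so $T\ge\sqrt{2H}\ge1/\eta$. Since $\Delta(c)_{M+1}=0$, it follows that

$$y\le T\min\{1,\eta y\}\le T\,d_f(c).$$

Consequently,

$$\sqrt{n_k(c)+4\lambda}\;y\le\sqrt{n_k(c)}\,y+2\sqrt\lambda\,y\le4\sqrt\kappa\,\beta_k(T+1)\le2\sqrt\kappa\,\gamma_k .$$

The last step uses $\gamma_k\ge2\beta_k(1+T)$, which holds for either definition of $\gamma_k$ because $L\ge1$. Thus $f^*\in\mathcal B_k$. ∎
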